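# How Many Arms Should Duel? Minimax and Best-of-Both-Worlds Regret for Multi-Dueling Bandits with Winner Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-dueling learner fills $m$ slots with arms from a set of $K$ and sees only which slot wins. Existing regret guarantees for this feedback gain essentially nothing from $m>2$. We determine what larger comparisons are worth when the utilities behind the choices may change from round to round.

For every symmetric, monotone choice model based on utility differences, and for all $K$, $m$ and $T\ge K$, we characterize the minimax utility regret up to absolute constants. One anytime algorithm attains it. The same algorithm has logarithmic regret in stochastic environments whose gaps the model can resolve.

Under the Plackett–Luce model, with $L=\log(T/K)$, the minimax regret is $Te^{-\Theta(m)}$ for $m=O(L)$, and hence linear for duels. It reaches $\Theta(\sqrt{KT})$, the rate for numerical rewards, at the sharp threshold $m=(1+o(1))\,\kappa L^2/\log L$. The constant $\kappa$ is explicit.

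## 1 Introduction

In ranker evaluation and recommendation, a system shows several candidates and records the one that the user picks. Multi-dueling bandits model this interaction (Brost et al., 2016; Saha and Gopalan, 2018). The basic question about the model is whether one choice among $m$ candidates can teach more than one choice between two.

So far the answers have been negative. With a fixed Plackett–Luce parameter, larger sets do not improve the worst-case rates under winner feedback (Saha and Gopalan, 2019a,b). In the pairwise-subset model, a single duel can simulate an $m$-way comparison (Saha and Gopalan, 2018; Gajane, 2024). Akash, Gajane and Singh (2026) obtain best-of-both-worlds guarantees in that model by splitting the slots evenly between two arms. They ask whether multi-way comparisons can be used more efficiently, whether a Condorcet winner can be dispensed with, and whether Plackett–Luce structure helps.

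We address these three questions for utility regret. Each round has its own utility vector, which may be adversarial or drawn from a heterogeneous population. The learner competes with the arm of largest total utility, and no arm needs to be best in every round.

The main idea is to split the slots *unevenly*. Under Plackett–Luce, playing $k$ copies of one arm against $m-k$ copies of another gives a duel with handicap $\log\frac{k}{m-k}$. A suitable integral of the win probability over all handicaps is exactly linear in the utility difference. The value of $m$ is determined by how well this integral can be recovered from $m-1$ handicaps under noise.

### 1.1 Contributions

1. **The minimax regret for every choice model.** We define a modulus $\omega$ by a convex program in $m-1$ variables and prove
$$\tfrac1{640}\,T\,\omega\big(\sqrt{K/T}\big)\le R^\star(K,T,m)\le 132\,T\,\omega\big(\sqrt{K/T}\big)$$
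(Theorems 4.1 and 4.2). The upper bound uses at most two distinct arms per round, while the lower bound allows arbitrary multisets.

2. **One algorithm for both worlds.** `HandicapDueling` attains this upper bound at every horizon. Without knowing the regime, it also has gap-dependent logarithmic regret for i.i.d. utilities (Theorem 4.1). Theorem 4.3 gives stochastic lower bounds.

3. **A sharp threshold for Plackett–Luce.** We trace the passage from linear regret to $\sqrt{KT}$ and locate its end, including the leading constant (Theorem 5.1 and Corollary 5.2). With $O(\log^2T/\log\log T)$ slots, winner feedback yields $O(\sqrt{KT})$ adversarial regret and $O(\sum_i\log T/\Delta_i)$ stochastic regret simultaneously (Corollary 5.3).

### 1.2 Related work

Utility regret for duels has been studied with a linear link, under which a duel is already an unbiased measurement of the utility difference (Ailon et al., 2014; Gajane et al., 2015; Zimmert and Seldin, 2021). Saha and Gaillard (2022), Gajane (2024) and Akash et al. (2026) allow preference matrices that need not come from utilities, and measure regret in win probabilities. With a nonlinear link and changing utilities, that is a different objective.

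The closest negative result is due to Gölz, Haghtalab and Yang (2025). They show that one Bradley–Terry comparison per user cannot identify the alternative of highest average utility. Our linear lower bound for $m=2$ is this phenomenon. Cherapanamjeri et al. (2025) show that three-way data overcome a limitation of pairwise data in the correlated probit model. Cesa-Bianchi and Papini (2026) study adversarial $m$-set bandits in which a Plackett–Luce winner is observed together with numerical rewards, and prove linear regret for several variants. Our learner never sees a number, but may repeat arms.

Several tools come from earlier work.

- Replicating two sampled arms follows Saha and Gopalan (2018) and Gajane (2024).
- Recovering a mean by integrating choice probabilities over a known shift is the special-regressor idea of Lewbel (2000).
- The duality between bias–variance tradeoffs and two-point lower bounds is due to Donoho and Liu (1991) and Polyanskiy and Wu (2019).
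- Our regularizer generalizes Tsallis-INF, and we use its self-bounding argument (Zimmert and Seldin, 2021). Optimistic bonuses go back to Auer et al. (2002).
- The factor $e^{\Theta(n^2/m)}$ for degree-$n$ polynomials on $m$ equispaced points is due to Coppersmith and Rivlin (1992), with sharp forms in Rakhmanov (2007). Platte et al. (2011) derived its consequences for analytic functions. Conformal changes of variable in quadrature appear in Hale and Trefethen (2008).

## 2 Preliminaries

Fix $K\ge2$, $m\ge2$ and $B>0$. In round $t$, the environment chooses $u_t\in[0,B]^K$, possibly depending on the past. Without seeing $u_t$, the learner chooses $\mathcal A_t\in[K]^m$, with repetitions allowed, and observes a winning slot. The pseudo-regret is
$$R_T=\max_{a\in[K]}\ \mathbb E\sum_{t=1}^T\Big(u_t(a)-\frac1m\sum_{j=1}^m u_t(\mathcal A_t(j))\Big).$$
We write $R^\star=R^\star(K,T,m)$ for its minimax value.

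**Choice Model.** The law of the winning slot is a known continuous function of the $m$ slot utilities. Suppose that $k$ slots share one utility and the other $m-k$ share another, and that the first utility minus the second is $z\in[-B,B]$. Let $\pi_k(z)$ be the probability that one of the $k$ slots wins.

**Assumption 2.1.** Permuting the slots permutes their winning probabilities. These probabilities depend only on utility differences, and each $\pi_k$ is nondecreasing.

It follows that $\pi_k(0)=k/m$ and $\pi_k(z)+\pi_{m-k}(-z)=1$. The assumption covers every additive random utility model with i.i.d. atomless noise across slots. In the *Plackett–Luce* model, a slot of utility $u$ wins with probability proportional to $e^u$. Copies of an arm compete as separate slots, as in the multi-dueling works above.

**Stochastic Setting.** Here the $u_t$ are i.i.d. with an arbitrary law and a unique arm $a^\star$ of largest mean. The gaps are $\Delta_i=\mathbb E[u_t(a^\star)-u_t(i)]$. A constant utility vector is a special case.

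**Relation to Condorcet Regret.** Under Plackett–Luce, if one arm is best in every round, utility regret and Condorcet regret agree up to factors depending on $B$. We make no such assumption.

## 3 The HandicapDueling Algorithm

### 3.1 The Modulus of a Choice Model

For $1\le k\le m-1$, put
$$s_k=k/m,\qquad h_k(z)=\pi_k(z)-s_k,\qquad v_k=\sqrt{\pi_{\min(k,m-k)}(B)}.$$

**Definition 3.1 (Modulus).** For $w\in\mathbb R^{m-1}$ and $\delta\ge0$, let
$$\operatorname{err}(w)=\max_{|z|\le B}\Big|z-\sum_kw_kh_k(z)\Big|,\qquad V(w)=\sum_k|w_k|v_k,$$
$$\omega(\delta)=\inf_w\{\operatorname{err}(w)+\delta V(w)\}.$$
For each $\delta>0$, fix a minimizer $w^\delta$. Also let $V_\varepsilon=\inf\{V(w):\operatorname{err}(w)\le\varepsilon\}$, with $\inf\emptyset=\infty$.

**Lemma 3.2 (Basic Properties).** The function $\omega$ is concave and nondecreasing, and $B\min(1,\delta)\le\omega(\delta)\le B$. Moreover, $\omega(r\delta)\le r\,\omega(\delta)$ for $r\ge1$.

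### 3.2 Feedback Transformation

The routine $\texttt{Probe}(x,y,\delta)$ uses one round. Let $w=w^\delta$ and $V=V(w)$. If $V=0$, it plays one copy of $x$ and $m-1$ copies of $y$, and returns $0$. Otherwise it proceeds as follows.

1. Draw $k$ with probability $|w_k|v_k/V$.
2. Play $k$ copies of $x$ and $m-k$ copies of $y$. Let $o$ indicate that a copy of $x$ wins.
3. Return $g=V\operatorname{sign}(w_k)(o-s_k)/v_k$, clipped to $[-V/\delta,V/\delta]$.

**Lemma 3.3 (Probe Guarantee).** For $x\ne y$ and any $u\in[0,B]^K$,
$$|\mathbb Eg-(u(x)-u(y))|\le\omega(\delta),\qquad \mathbb Eg^2\le V^2,\qquad |g|\le V/\delta .$$

Both lemmas are proved in Appendix A.1.

### 3.3 Algorithm Description

The regularizer is built from the modulus:
$$\bar\omega(\delta)=\omega(\delta)+B\delta,\qquad \Psi(n)=12\int_0^n\bar\omega(r^{-1/2})\,dr .$$

> **Algorithm 1: `HandicapDueling`**
>
> Set $\hat G_0=0$. For $t=1,2,\dots$:
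>
> 1. Let $p_t$ maximize $\langle p,\hat G_{t-1}\rangle+\sum_i\Psi(t\,p(i))$ over distributions $p$ on $[K]$.
> 2. Set $\delta_t(i)=2/\sqrt{t\,p_t(i)}$ and $\delta_t(i,j)=\max\{\delta_t(i),\delta_t(j)\}$.
> 3. Set $b_t(i)=\sum_{j\ne i}p_t(j)\,\omega(\delta_t(i,j))$.
> 4. Draw $x_t,y_t\sim p_t$ independently. If $x_t=y_t$, play $m$ copies of it and set $g_t=0$. Otherwise set $g_t=\texttt{Probe}(x_t,y_t,\delta_t(x_t,y_t))$.
> 5. Set $\hat g_t(i)=\mathbb 1\{x_t=i\}\,g_t/p_t(i)+b_t(i)$ and $\hat G_t=\hat G_{t-1}+\hat g_t$.

Rarely played arms receive coarse probes with small variance, and the bonus $b_t$ covers their bias. The slope of $\omega$ at $\delta$ is the probe's noise level $V(w^\delta)$. This gives $\Psi$ the curvature needed at each level of precision.

## 4 Main Results: General Choice Models

### 4.1 Best-of-Both-Worlds Guarantee

**Theorem 4.1 (Upper Bounds).** Under Assumption 2.1, Algorithm 1 satisfies both of the following.

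**(i) Adversarial.** For every environment and every $T\ge K$,
$$R_T\le132\,T\,\omega\big(\sqrt{K/T}\big).$$

**(ii) Stochastic.** For every stochastic environment and every $T\ge1$,
$$R_T\le(1+\log T)\sum_{i\ne a^\star}\Gamma_T(\Delta_i),$$
where
$$\Gamma_T(\Delta):=\sup_{0<n\le T}n\big(66\,\bar\omega(n^{-1/2})-\Delta\big)\le\frac{66^2\,(V_{\Delta/132}+B)^2}{2\Delta}.$$

In particular, the regret is logarithmic whenever all gaps exceed $132\,\omega(0)$. The proof is in Appendix A.2.

### 4.2 Lower Bounds

**Theorem 4.2 (Minimax Lower Bound).** Under Assumption 2.1, for every algorithm and every $T\ge K$, there is a stochastic environment with
$$R_T\ge\tfrac1{640}\,T\,\omega\big(\sqrt{K/T}\big).$$

*Proof sketch.* In each round, split the arms at random into two groups, with a common utility in each group. Every multiset then behaves like a two-arm multiset. A dual solution for $\omega(\delta)$ lets us raise the mean of any one arm by $\omega(\delta)/8$. We show that one round gives $O(\delta^2)$ information *in total* about these $K$ alternatives, whatever the multiset. Appendix B gives the full proof.

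Call an algorithm *consistent* on a class of environments if, on each of them, $R_T=o(T^r)$ for every $r>0$.

**Theorem 4.3 (Stochastic Lower Bounds).**

**(i)** Under Plackett–Luce, suppose an algorithm is consistent on constant utility vectors. At any such vector with a unique best arm and $u(a^\star)<B$,
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge2e^{-B}\sum_{i\ne a^\star}\frac1{\Delta_i}.$$
This holds even if $m$ depends on $T$.

**(ii)** Under Assumption 2.1, let $\Delta>0$ satisfy $0<V_{32\Delta}<\infty$. There is a stochastic environment with all gaps equal to $\Delta$ on which
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge 2^{-15}\,\frac{(K-1)V_{32\Delta}^2}{m\Delta}$$
for every algorithm that is consistent on environments with all gaps at least $\Delta$.

**Remark 4.4 (The Pairwise-Subset Model).** With pairwise preferences $\sigma(u(i)-u(j))$, this model has
$$h_k(z)=\frac{2k(m-k)}{m(m-1)}\big(\sigma(z)-\tfrac12\big).$$
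All the $h_k$ are proportional, so $\omega(0)$ does not depend on $m$. A nonlinear link therefore forces linear utility regret for every $m$. For the linear link $\sigma(z)=\frac12+\frac z{2B}$, the theorems give $\Theta(B\sqrt{KT})$.

## 5 Plackett–Luce Setting: A Sharp Threshold

In this section $B$ is fixed and $L=\log(T/K)$. Define
$$\kappa=\frac{\operatorname{AGM}\big(\cosh\frac B2,\ \sinh\frac B2\big)^2}{2\pi^2},$$
where AGM is the arithmetic–geometric mean. For $B=1$, $\kappa\approx0.032$.

### 5.1 Main Results

**Theorem 5.1 (Minimax Regret under Plackett–Luce).** For every $\eta\in(0,\frac12)$ there are $A,c,C>0$, depending only on $B$ and $\eta$, such that the following hold whenever $L\ge A$.

**(i)** If $m\le AL$, then
$$c\,Te^{-Cm}\le R^\star\le C\,Te^{-cm}.$$

**(ii)** If $m\ge AL$, then
$$c\Big(1+m^{-1/2}e^{(1-\eta)\kappa L^2/m}\Big)\le\frac{R^\star}{\sqrt{KT}}\le C\Big(1+m^{-1/2+\eta}e^{(1+\eta)\kappa L^2/m}\Big).$$

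*Proof.* Combine Theorems 4.1(i) and 4.2 with Lemma 5.4 below at $\delta=\sqrt{K/T}$. ∎

**Corollary 5.2 (Sharp Threshold).** Let $m^\star=\kappa L^2/\log L$ and fix $\varepsilon\in(0,1)$. As $T/K\to\infty$:

- if $m\ge(1+\varepsilon)m^\star$, then $R^\star=\Theta(\sqrt{KT})$;
- if $m\le(1-\varepsilon)m^\star$, then $R^\star/\sqrt{KT}\to\infty$.

*Proof.* In the first case, the second term of the upper bound in (ii) is at most $L^{-1+2\eta+(1+\eta)/(1+\varepsilon)+o(1)}$. This tends to zero for small $\eta$.

In the second case, take $\eta<\varepsilon$. If $m\ge AL$, the lower bound in (ii) is at least $cL^{-1+(1-\eta)/(1-\varepsilon)}$, which diverges. If $m<AL$, note that $h_k$ and $v_k$ depend only on $k/m$. Replacing $m$ by a multiple therefore cannot increase $\omega$. Apply the previous bound to a multiple in $[AL,2AL]$, and use Theorems 4.1(i) and 4.2. ∎

**Corollary 5.3 (Numerical-Reward Rates in Both Worlds).** Fix $\varepsilon\in(0,1)$. For large $T$ and $m\ge(1+\varepsilon)\kappa\log^2T/\log\log T$, Algorithm 1 has regret $O(\sqrt{KT})$ against every adversary. It also has regret $O(\sum_{i\ne a^\star}\log T/\Delta_i)$ in every stochastic environment. The constants depend only on $B$ and $\varepsilon$.

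*Proof.* Lemma 5.4 at $\delta=T^{-1/2}$ and the calculation above give $\omega(T^{-1/2})\le CT^{-1/2}$. By Lemma 3.2, $\omega(\delta)\le C\delta$ for all $\delta\ge T^{-1/2}$. Substitute this into both parts of Theorem 4.1. For $T<K$, the adversarial bound is trivial. ∎

Uneven splits are essential here. For even $m$, an equal split is exactly a Bradley–Terry duel. Any algorithm restricted to equal splits between two arms therefore has linear worst-case utility regret, however large $m$ is.

### 5.2 Key Technical Lemma

**Lemma 5.4 (The Plackett–Luce Modulus).** For every $\eta\in(0,\frac12)$ there are $A,c,C>0$ such that the following hold for $\delta=e^{-L/2}$ and any real $L\ge A$.

**(i)** If $m\le AL$, then $ce^{-Cm}\le\omega(0)\le\omega(\delta)\le Ce^{-cm}$.

**(ii)** If $m\ge AL$, then
$$c\Big(1+m^{-1/2}e^{(1-\eta)\kappa L^2/m}\Big)\le\frac{\omega(\delta)}\delta\le C\Big(1+m^{-1/2+\eta}e^{(1+\eta)\kappa L^2/m}\Big).$$

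*Proof sketch.* Put $f(s,z)=\dfrac{e^z-1}{1+s(e^z-1)}$. Direct calculation gives
$$h_k(z)=s_k(1-s_k)f(s_k,z),\qquad\int_0^1f(s,z)\,ds=z.\tag{1}$$
Computing $\omega$ is thus a problem of noisy quadrature on equispaced nodes.

At accuracy $\delta$, mixtures of the functions $f(\cdot,z)$ behave like polynomials of degree $n\approx\sqrt{2\kappa}\,L$. Near an endpoint, such a polynomial can exceed its grid values by a factor of about $e^{n^2/(2m)}$. The noise there has size $\delta\sqrt m$ and the affected region has width about $1/m$, which explains the factor $m^{-1/2}$. Appendix C gives the full proof.

## 6 Extensions

**Selecting an Arm for a Population.** Suppose that $T\ge K$ i.i.d. users each make one choice, after which the learner outputs one arm. The minimax expected loss in mean utility lies between $\frac1{640}\omega(\sqrt{K/T})$ and $132\,\omega(\sqrt{K/T})$. For the upper bound, output $x_t$ at a uniformly random $t$. For the lower bound, let $S_a$ in Appendix B.3 be the indicator that the output is $a$.

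Under Plackett–Luce, the loss that remains as $T\to\infty$ is therefore $e^{-\Theta(m)}$. In additive terms, the obstruction of Gölz et al. (2025) persists for every fixed $m$ but decays exponentially in $m$.

## 7 Discussion and Conclusion

One convex program determines the minimax value of winner feedback. Using more than two distinct arms improves it by at most an absolute constant. Under Plackett–Luce, varying the multiplicities of two arms takes the regret from linear to $\sqrt{KT}$ with polylogarithmically many slots.

The upper bounds require a known choice model and the freedom to repeat arms. The constants in Section 5 depend on $B$, whereas those in Theorems 4.1 and 4.2 do not.

Three questions remain open.

- For general $m$, our stochastic bounds on equal-gap instances differ by a factor of order $m$ and a constant rescaling of the gap. Instance optimality below the threshold is not settled.
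- We have not identified the constant in the exponent of Theorem 5.1(i).
- Theorems 4.1 and 4.2 apply to Gaussian noise, but we have not evaluated its modulus.

## Appendix A: Proofs of the Upper Bounds

### A.1 Proofs of Lemmas 3.2 and 3.3

Let $o\sim\mathrm{Bernoulli}(\pi_k(z))$. For $k\le m/2$, we have $\pi_k(z)\le v_k^2$ and $s_k\le v_k^2$. Hence
$$\mathbb E(o-s_k)^2=\pi_k(z)(1-2s_k)+s_k^2\le v_k^2.\tag{2}$$
Exchanging the two blocks gives the same bound for $k>m/2$. In particular, $|h_k|\le v_k$.

*Lemma 3.2.* The function $\omega$ is an infimum of nondecreasing affine functions with nonnegative intercepts. This gives concavity, monotonicity and the scaling inequality. Taking $w=0$ gives $\omega\le B$. Taking $z=B$ gives $B\le\operatorname{err}(w)+V(w)$ for every $w$, and the lower bound follows. ∎

*Lemma 3.3.* If $V=0$, then $\omega(\delta)=B$ and the claim is immediate. Otherwise, the unclipped value $\tilde g$ has mean $\sum_kw_kh_k(u(x)-u(y))$. By (2), its second moment is at most $V^2$. Clipping does not increase the second moment, and it moves the mean by at most
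$$\mathbb E(|\tilde g|-V/\delta)_+\le(\delta/V)\,\mathbb E\tilde g^2\le\delta V.\qquad∎$$

### A.2 Proof of Theorem 4.1

Fix a comparator $a$. We first prove
$$\mathbb E\sum_{t\le T}\big(u_t(a)-\langle p_t,u_t\rangle\big)\le33\sum_{t\le T}\mathbb EY_t,\qquad Y_t=\sum_{i\ne a}p_t(i)\,\bar\omega\big((tp_t(i))^{-1/2}\big).\tag{3}$$
The left side is the regret against $a$. Indeed, the law of $k$ is unchanged when $x_t$ and $y_t$ are exchanged, so the expected average slot utility is $\langle p_t,u_t\rangle$.

Within a round, write $p_i=p_t(i)$, $n_i=tp_i$, $\delta_i=\delta_t(i)$ and $V_i=V(w^{\delta_i})$. Let $\mathbb E_t$ condition on the past and on $u_t$. The function $\Psi$ is strictly concave with $\Psi'(0+)=\infty$, so $p_t$ is unique and positive.

Let $i_0$ maximize $p_i$, and put $Z_t=\sum_{i\ne i_0}p_i\bar\omega(\delta_i)$. The scaling inequality also holds for $\bar\omega$. It shows that $p\mapsto p\,\bar\omega((tp)^{-1/2})$ is nondecreasing and that $\bar\omega(\delta_i)\le2\bar\omega(n_i^{-1/2})$. Therefore $Z_t\le2Y_t$.

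**Step 1: Bias.** By Lemma 3.3,
$$0\le\mathbb E_t\hat g_t(i)-\big(u_t(i)-\langle p_t,u_t\rangle\big)\le2b_t(i).$$
Charge each unordered pair of distinct arms to its less probable member, breaking ties away from $i_0$. This gives $\langle p_t,b_t\rangle\le2Z_t$. Hence
$$u_t(a)-\langle p_t,u_t\rangle\le\mathbb E_t\big[\hat g_t(a)-\langle p_t,\hat g_t\rangle\big]+4Z_t.\tag{4}$$

**Step 2: Penalty.** Define
$$\psi_t(p)=\sum_i\Psi(tp(i))-\Psi(t),\qquad\Phi_t(G)=\max_p\{\langle p,G\rangle+\psi_t(p)\}.$$
Then $\Phi_0(0)=0$ and $\Phi_T(\hat G_T)\ge\hat G_T(a)$. Moreover,
$$\Phi_t(\hat G_{t-1})-\Phi_{t-1}(\hat G_{t-1})\le\psi_t(p_t)-\psi_{t-1}(p_t)=\int_{t-1}^t\Big(\sum_ip_i\Psi'(rp_i)-\Psi'(r)\Big)dr.$$
Scaling gives $p_a\Psi'(rp_a)\le\Psi'(r)$ and $\Psi'(rp_i)\le\sqrt{t/r}\,\Psi'(n_i)$. Since $\int_{t-1}^t\sqrt{t/r}\,dr\le2$,
$$\Phi_t(\hat G_{t-1})-\Phi_{t-1}(\hat G_{t-1})\le24Y_t.\tag{5}$$

**Step 3: Stability.** By optimality, $\hat G_{t-1}(i)+t\Psi'(n_i)$ does not depend on $i$. Dropping the simplex constraint therefore gives
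$$\Phi_t(\hat G_t)-\Phi_t(\hat G_{t-1})-\langle p_t,\hat g_t\rangle\le\sum_iD_i,$$
where
$$D_i=\sup_{r\ge0}\Big\{(r-n_i)\frac{\hat g_t(i)}t+\Psi(r)-\Psi(n_i)-\Psi'(n_i)(r-n_i)\Big\}.$$

The number $V(w^\delta)$ is a supergradient of $\omega$ at $\delta$. It is thus nonincreasing in $\delta$, and every chord of $\bar\omega$ within $(0,\delta_i]$ has slope at least $V_i+B$. It follows that $\Psi$ is $\mu_i$-strongly concave on $[n_i/2,2n_i]$, where
$$\mu_i=\frac{2(V_i+B)}{n_i^{3/2}}\le\frac{12(V_i+B)}{2(2n_i)^{3/2}}.$$

Every probe involving $i$ has $\delta\ge\delta_i$, and hence $V\le V_i$. Also $b_t(i)\le B(1-p_i)$ and $p_i\le\sqrt{n_i}$. Lemma 3.3 now yields
$$|\hat g_t(i)|\le\frac{(V_i+B)\sqrt{n_i}}{p_i}=\frac{t\mu_in_i}2,\qquad\mathbb E_t\hat g_t(i)^2\le\frac{2(V_i+B)^2(1-p_i)}{p_i}.$$
By the first bound, the concave function defining $D_i$ is maximized in $[n_i/2,3n_i/2]$. Thus $D_i\le\hat g_t(i)^2/(2\mu_it^2)$. By the second bound,
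$$\mathbb E_tD_i\le\tfrac14p_i(1-p_i)(V_i+B)\delta_i\le\tfrac14p_i(1-p_i)\,\bar\omega(\delta_i).$$
The terms $i\ne i_0$ sum to at most $Z_t/4$. The term $i_0$ is also at most $Z_t/4$, because $\delta_{i_0}\le\delta_j$ for all $j$.

Telescoping $\Phi_t(\hat G_t)$ and using (4) and (5) bounds the regret by $\sum_t\mathbb E[24Y_t+4.5Z_t]$. This proves (3).

**Step 4: Adversarial bound.** By Jensen's inequality, Cauchy–Schwarz and scaling,
$$Y_t\le\bar\omega\Big(\sum_i\sqrt{p_i/t}\Big)\le\bar\omega\big(\sqrt{K/t}\big)\le\sqrt{T/t}\ \bar\omega\big(\sqrt{K/T}\big).$$
Now use $\sum_{t\le T}\sqrt{T/t}\le2T$ and $\bar\omega\le2\omega$ on $[0,1]$.

**Step 5: Stochastic bound.** Here $R_T=\sum_t\sum_i\Delta_i\,\mathbb Ep_t(i)$. Write $R_T=2R_T-R_T$ and apply (3) with $a=a^\star$:
$$R_T\le\sum_{t\le T}\frac1t\sum_{i\ne a^\star}\mathbb E\Big[n_i\big(66\,\bar\omega(n_i^{-1/2})-\Delta_i\big)\Big]\le(1+\log T)\sum_{i\ne a^\star}\Gamma_T(\Delta_i).$$
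If $\operatorname{err}(w)\le\Delta/132$, then
$$n\big(66\,\bar\omega(n^{-1/2})-\Delta\big)\le66(V(w)+B)\sqrt n-n\Delta/2.$$
Maximizing over $n$ gives the bound on $\Gamma_T$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Duality

**Lemma B.1.** For $\delta\ge0$,
$$\omega(\delta)=\max\Big\{\int z\,d\nu:\ \|\nu\|\le1,\ \Big|\int h_k\,d\nu\Big|\le\delta v_k\text{ for all }k\Big\}.$$
Here $\nu$ ranges over signed measures on $[-B,B]$, and $\|\nu\|=|\nu|([-B,B])$.

*Proof.* By definition,
$$\omega(\delta)=\inf_w\max_{\|\nu\|\le1}\Big\{\int z\,d\nu+\sum_k\Big(\delta v_k|w_k|-w_k\int h_k\,d\nu\Big)\Big\}.$$
The unit ball is weak-* compact. The objective is continuous and affine in $\nu$, and continuous and convex in $w$. By Sion's theorem, the two operations can be exchanged. The infimum of the sum over $w$ is $0$ if the constraints hold, and $-\infty$ otherwise. ∎

### B.2 The Hard Environments

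**Lemma B.2.** For every $\delta>0$, there are laws $\mathcal D_0,\dots,\mathcal D_K$ on $[0,B]^K$ with the following properties.

1. Under $\mathcal D_0$, every arm has mean $B/2$. Under $\mathcal D_a$, arm $a$ has mean $B/2+\omega(\delta)/8$ and the others have mean $B/2$.
2. For any multiset, the corresponding feedback laws satisfy $\sum_{a=1}^K\mathrm{KL}(P_0\|P_a)\le43\delta^2$.

*Proof.*

**Step 1: Construction.** Let $\nu$ attain the maximum in Lemma B.1. Let $\mu$ be the probability measure obtained from $|\nu|/2$ by splitting the missing mass equally between $B$ and $-B$. Each of these two points has mass at least $1/4$.

For $z\in[-B,B]$ and $\xi\in\{\pm1\}^K$, set $u(i)=(B+z\xi_i)/2$. Give $(z,\xi)$ the laws
$$\mathcal D_0:\ 2^{-K}\mu(dz),\qquad\mathcal D_a:\ 2^{-K}\big(\mu(dz)+\tfrac14\xi_a\nu(dz)\big).$$
These are probability laws with $\mathcal D_a\ge\mathcal D_0/2$. Property 1 follows by integration.

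**Step 2: Feedback.** Relabel the arms so that the multiset contains $m_1\ge\dots\ge m_r>0$ copies of arms $1,\dots,r$. Given the winning arm, the winning slot is uniform among its copies. It therefore suffices to consider the winning arm. Below, $\mathbb E$ is over uniform $\xi$.

Let $k=k(\xi)$ count the slots of sign $+1$. Let $k_i\in\{k,m-k\}$ count the slots of sign $\xi_i$, and put $q_i=m_i/k_i$. Use the conventions $\pi_m=1$ and $h_0=h_m=v_0=v_m=0$. Given $(z,\xi)$, arm $i$ wins with probability
$$q_i\,\pi_{k_i}(\xi_iz)=m_i/m+\xi_iq_ih_k(z).$$
Write $\bar h_k=\int h_k\,d\nu$. Then
$$P_a(i)-P_0(i)=\tfrac14\mathbb E[\xi_a\xi_iq_i\bar h_k],\qquad P_0(i)\ge\tfrac14\mathbb E[q_i\pi_{k_i}(B)]\ge\tfrac18\mathbb E[q_iv_k^2].$$
The last step uses $\pi_{k_i}(B)=v_k^2$ when $k_i\le m/2$, and $\pi_{k_i}(B)\ge\frac12$ otherwise.

For each $i$, choose a unit vector $\alpha^i\in\mathbb R^K$ parallel to $(P_a(i)-P_0(i))_a$. Put $Z_i=\sum_a\alpha^i_a\xi_a$, so that $\mathbb EZ_i^4\le3$. By $|\bar h_k|\le\delta v_k$ and Cauchy–Schwarz,
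$$\sum_a(P_a(i)-P_0(i))^2=\tfrac1{16}\big(\mathbb E[Z_i\xi_iq_i\bar h_k]\big)^2\le\tfrac{\delta^2}{16}\,\mathbb E[q_iv_k^2]\,\mathbb E[q_iZ_i^2]\le\tfrac{\delta^2}2P_0(i)\,\mathbb E[q_iZ_i^2].$$
Since $\mathrm{KL}\le\chi^2$ and $P_a\ge P_0/2$,
$$\sum_a\mathrm{KL}(P_0\|P_a)\le\delta^2\sum_{i\le r}\mathbb E[q_iZ_i^2].\tag{6}$$

**Step 3: A bound uniform over multisets.** Let $E_j$ be the event that $j$ is the first arm with its sign. It has probability $2^{1-j}$. On $E_j$, the group of $j$ occupies
$$X_j=m_j+\sum_{l>j}m_l\,\mathbb 1\{\xi_l=\xi_j\}$$
slots, and $X_j$ is independent of $E_j$.

Let $N_j=\sum_{l\ge j}m_l$. Since $\mathbb EX_j\ge N_j/2$ and $\sum_{l>j}m_l^2\le m_jN_j$, Hoeffding's inequality gives $\Pr(X_j<N_j/4)\le e^{-N_j/(8m_j)}$. As $X_j\ge m_j$,
$$\mathbb E(N_j/X_j)^2\le16+\sup_{x>0}x^2e^{-x/8}\le51.$$
Finally, $q_i\le\sum_{j\le i}\mathbb 1_{E_j}m_i/X_j$. Another application of Cauchy–Schwarz gives
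$$\sum_i\mathbb E[q_iZ_i^2]\le\sum_j\sum_{i\ge j}\frac{m_i}{N_j}\sqrt{3\cdot51\cdot2^{1-j}}\le\frac{\sqrt{153}}{1-2^{-1/2}}<43.$$
Together with (6), this proves Property 2. ∎

### B.3 Proof of Theorem 4.2

Take $\delta=\frac1{20}\sqrt{K/T}$. Let $\mathbb P_a$ be the law of the interaction when the utilities are i.i.d. from $\mathcal D_a$. The chain rule gives $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le43T\delta^2$.

Let $S_a$ be the fraction of all $mT$ slots given to arm $a$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_a\mathbb E_aS_a\le\frac1K+\sqrt{\frac{43T\delta^2}{2K}}\le\frac34.$$
For some $a$, the regret under $\mathcal D_a$ is therefore at least $T\omega(\delta)/32$. By Lemma 3.2, this is at least $T\omega(\sqrt{K/T})/640$. ∎

### B.4 Proof of Theorem 4.3

For any statistic $S\in[0,1]$, data processing gives $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathrm{kl}(\mathbb ES,\mathbb E'S)$, where $\mathrm{kl}$ is the binary relative entropy (Garivier et al., 2019). Suppose that arm $a$ is suboptimal under $\mathbb P$ and uniquely optimal under $\mathbb P'$. If the algorithm is consistent on both, taking $S=S_a$ gives
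$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge(1-o(1))\log T.\tag{7}$$

*(i)* Raise $u(a)$ by $x\in(\Delta_a,B-u(a)]$. If $a$ occupies $m_a$ slots, this tilts the winner's law exponentially by $x\,\mathbb 1\{a\text{ wins}\}$. Along the tilt, the indicator has variance at most $e^Bm_a/m$. The one-round divergence is thus at most $x^2e^Bm_a/(2m)$. By (7),
$$T\,\mathbb ES_a\ge(2-o(1))\,e^{-B}x^{-2}\log T.$$
Let $x\downarrow\Delta_a$, multiply by $\Delta_a$, and sum over $a$.

*(ii)* Since $V_{32\Delta}>0$, we have $32\Delta<B$. Put $\delta=32\Delta/V_{32\Delta}$. Every $w$ has $\operatorname{err}(w)>32\Delta$ or $V(w)\ge V_{32\Delta}$, so $\omega(\delta)\ge32\Delta$.

Let $\mathcal D_a'$ be the equal mixture of $\mathcal D_a$ and the point mass at $(2\Delta,0,\dots,0)$. Under $\mathcal D'_0$, arm 1 is best and all gaps equal $\Delta$. Under $\mathcal D'_a$ with $a\ge2$, arm $a$ is best and all gaps are at least $\Delta$.

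By joint convexity, the one-round divergences sum to at most $22\delta^2$. They vanish when only arm 1 is played. By (7), the expected number of other rounds under $\mathcal D_0'$ is at least $(1-o(1))(K-1)\log T/(22\delta^2)$. Each such round costs at least $\Delta/m$, and $22\cdot32^2<2^{15}$. ∎

## Appendix C: Proof of Lemma 5.4

Constants $c,C>0$ may depend on $B$ and $\eta$, and may change between occurrences. Put $\ell=L/2=\log(1/\delta)$. For a function $F$ on $[0,1]$, write
$$\|F\|=\max_{[0,1]}|F|,\qquad[F]=\max_{1\le k<m}\sqrt{s_k(1-s_k)}\,|F(s_k)|.$$

Let $\mathcal E_h=\{\cos\alpha:|\operatorname{Im}\alpha|<h\}$ be the Bernstein ellipse. We use two classical facts due to Bernstein.

- **(F1)** A polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded by $e^{n|\operatorname{Im}\alpha|}$ at $\cos\alpha$.
- **(F2)** A function holomorphic and bounded by $M$ on $\mathcal E_h$ is within $2Me^{-nh}/(e^h-1)$ of its degree-$n$ Chebyshev truncation on $[-1,1]$ (Trefethen, 2013, Theorem 8.2).

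We transfer them to $[0,1]$ by $1-2s=\cos\alpha$, that is, $s=\sin^2(\alpha/2)$.

### C.1 An Extremal Problem for Analytic Functions

Let $F_\nu(s)=\int f(s,z)\,\nu(dz)$. Under Plackett–Luce,
$$s_k(1-s_k)\le v_k^2\le2e^Bs_k(1-s_k).$$
Equation (1) and Lemma B.1 therefore have two consequences.

- **(U)** $\omega(\delta)=\int_0^1F_\nu$ for some $\nu$ with $\|\nu\|\le1$ and $[F_\nu]\le C\delta$.
- **(L)** $\omega(\delta)\ge\int_0^1F_\nu$ whenever $\|\nu\|\le1$ and $[F_\nu]\le\delta$.

Put $\tau=\tanh(B/2)$. For $z\ne0$, we have $f(s,z)=1/(s-\zeta)$, where $1-2\zeta=\coth(z/2)$. As $z$ ranges over $[-B,B]\setminus\{0\}$, the pole $\zeta$ ranges bijectively over
$$\Sigma=\{\zeta\in\mathbb R:|1-2\zeta|\ge1/\tau\}.$$
So $F_\nu$ is holomorphic on $\Omega=\mathbb C\setminus\Sigma$, and $|F_\nu(s)|\le\|\nu\|/\operatorname{dist}(s,\Sigma)$.

**The conformal map.** Let $\mathcal K,\mathcal K'$ be the complete elliptic integrals of the first kind with moduli $\tau$ and $\sqrt{1-\tau^2}$. Put $H=\pi\mathcal K'/(2\mathcal K)$.

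Consider the rectangle $|\operatorname{Re}x|<\mathcal K$, $0<\operatorname{Im}x<\mathcal K'$. The function $\operatorname{sn}(x;\tau)$ maps it conformally onto the upper half-plane, and $\sin(\pi x/2\mathcal K)$ maps it conformally onto the upper half of $\mathcal E_H$. Composition and Schwarz reflection give a conformal bijection $\varphi:\Omega\to\mathcal E_H$ with
$$\varphi\big((1-\operatorname{sn}x)/2\big)=\sin(\pi x/2\mathcal K).$$
It maps $[0,1]$ onto $[-1,1]$ and has continuous boundary values on both sides of $\Sigma$. In angular coordinates,
$$\varphi(\sin^2(\alpha/2))=\cos\Theta(\alpha),\qquad\Theta(\alpha)=\frac\pi{2\mathcal K}\int_0^\alpha\frac{dx}{\sqrt{1-\tau^2\cos^2x}}.$$

Both $\Theta$ and $\Theta^{-1}$ are holomorphic in a strip around $\mathbb R$. They are real on $\mathbb R$, fix $0$ and $\pm\pi$, and have $\pi$-periodic derivatives. The maximum of $\Theta'$ on $\mathbb R$ is $\lambda:=\Theta'(0)$. By Gauss's AGM formula,
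$$\gamma:=\frac\lambda H=\frac{\cosh(B/2)}{\mathcal K'}=\frac2\pi\operatorname{AGM}\big(\cosh\tfrac B2,\sinh\tfrac B2\big),\qquad\text{so}\qquad\frac{\gamma^2\ell^2}2=\kappa L^2.\tag{8}$$

**Lemma C.1 (Representation).** Let $\chi(s)=\big(1+\sqrt{1-\tau^2(1-2s)^2}\big)^{-2}$, so that $\frac14\le\chi\le1$ on $[0,1]$. For every real polynomial $G$, there is a signed measure $\nu$ with
$$\chi\cdot(G\circ\varphi)=F_\nu,\qquad\|\nu\|\le C\sup_{\mathcal E_H}|G|.$$

*Proof.* The principal square root is holomorphic on $\Omega$ and has positive real part. Hence $|\chi(s)|\le\min\{1,\tau^{-2}|1-2s|^{-2}\}$.

Cauchy's formula, with the contour collapsed onto $\Sigma$, gives
$$\chi(s)G(\varphi(s))=\frac1{2\pi i}\int_\Sigma\frac{J(\zeta)}{\zeta-s}\,d\zeta,$$
where $J$ is the jump across $\Sigma$. The jump is purely imaginary, and $\int_\Sigma|J|\le C\sup_{\mathcal E_H}|G|$. Changing variables from $\zeta$ to $z$ gives $\nu$. ∎

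### C.2 Polynomials on the Grid

Let $P_j$ be the Legendre polynomials. For $0<s<1$, let $U_s\sim\mathrm{Beta}(ms,m(1-s))$. For $0\le j\le m-2$, define
$$W_j(s)=\mathbb E\,P_j(1-2U_s),\qquad\rho_j=\prod_{i=1}^j\frac{m-1-i}{m-1+i}.$$
Since $\mathbb EU_s^r=\prod_{i=0}^{r-1}\frac{ms+i}{m+i}$, the function $W_j$ is a polynomial of degree $j$. Also $\|W_j\|\le1$, because $|P_j|\le1$ on $[-1,1]$. These are the classical discrete Chebyshev polynomials, and we derive the properties that we need.

From $-\log\rho_j=2\sum_{i\le j}\operatorname{artanh}\frac i{m-1}$, we get
$$\frac{j^2}m\le-\log\rho_j\le\frac{j(j+1)}{m-1}\Big(1-\frac{j^2}{(m-1)^2}\Big)^{-1}.\tag{9}$$
The right side is at most $4j^2/m$ for $1\le j\le(m-1)/2$.

**Lemma C.2.** For $0\le i,j\le m-2$, $1\le k<m$ and $s\in[0,1]$:

**(a)** $\frac1{m-1}\sum_{l=1}^{m-1}W_i(s_l)W_j(s_l)=\mathbb 1\{i=j\}\,\rho_j/(2j+1)$.

**(b)** $\sum_{l=0}^{m-2}(2l+1)W_l(s_k)^2/\rho_l=m-1$.

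**(c)** $W_j(s)\ge1-Cj\sqrt m\,s$.

*Proof.* The density of $U_{s_k}$ at $x$ is $(m-1)\Pr(Y_x=k-1)$, where $Y_x\sim\mathrm{Bin}(m-2,x)$. For $i\le j$, the left side of (a) is therefore
$$\int_0^1P_j(1-2x)\,\mathbb E\,W_i\big((1+Y_x)/m\big)\,dx.$$
The inner expectation is a polynomial of degree $i$ in $x$. Its leading coefficient is that of $P_i(1-2x)$ multiplied by
$$\frac{m^i}{m(m+1)\cdots(m+i-1)}\cdot\frac{(m-2)\cdots(m-1-i)}{m^i}=\rho_i.$$
Legendre orthogonality gives (a). Part (b) follows because a square matrix with orthonormal rows has orthonormal columns.

For (c), the bound $|P_j'|\le j(j+1)/2$ gives
$$1-P_j(1-2x)\le\min\{2,j(j+1)x\}\le2j\sqrt x.$$
Log-convexity of the Gamma function then gives
$$\mathbb E\sqrt{U_s}=ms\cdot\frac{\Gamma(ms+\frac12)}{\Gamma(ms+1)}\cdot\frac{\Gamma(m)}{\Gamma(m+\frac12)}\le\frac{\sqrt\pi\,ms}{\sqrt{m-1/2}}.\qquad∎$$

**Lemma C.3.** Let $p$ have degree at most $n$, where $1\le n\le(m-1)/2$. Then
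$$\|p\|\le Cn\sqrt{\log m}\ \rho_n^{-1/2}\,[p],\tag{10}$$
$$\Big|\int_0^1p\Big|\le C\,[p]\Big(1+\frac{(\log m)^{3/2}}{\sqrt m}\Big(1+\frac{n^2}m\Big)^{3/2}\rho_n^{-1/2}\Big).\tag{11}$$

*Proof.* Expand $p$ in the $W_j$. Lemma C.2(a), $\|W_j\|\le1$ and Cauchy–Schwarz give
$$\|p\|^2\le\frac{(n+1)^2}{\rho_n}\cdot\frac1{m-1}\sum_kp(s_k)^2.$$
The last average is at most $C[p]^2\log m$, which proves (10).

The trapezoidal rule and $\frac1m\sum_k(s_k(1-s_k))^{-1/2}\le\pi$ give
$$\Big|\int_0^1p\Big|\le\pi[p]+\frac{\|p\|}m+\frac1{8m^2}\int_0^1|p''|.$$
Write $p(s)=\tilde p(y)$ with $y=1-2s=\cos\alpha$. Markov's inequality gives $|\tilde p'|\le n^2\|p\|$ and $|\tilde p''|\le n^4\|p\|$. Bernstein's trigonometric inequality then gives
$$(1-y^2)|\tilde p''(y)|=\Big|\tfrac{d^2}{d\alpha^2}\tilde p(\cos\alpha)+y\,\tilde p'(y)\Big|\le2n^2\|p\|.$$
Integrating the smaller of the two bounds yields $\int_0^1|p''|\le Cn^2\log(n+1)\|p\|$. Now apply (10). ∎

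### C.3 Upper Bounds on the Modulus

Let $F=F_\nu$ be as in (U).

**Step 1: A coarse bound.** The function $F$ is bounded by $C$ on a fixed Bernstein ellipse around $[0,1]$. By (F2), it is within $Ce^{-cn}$ of a polynomial of degree at most $n$. Equations (9) and (11) give
$$\omega(\delta)\le C(\delta+e^{-cn})\,e^{Cn^2/m}\qquad\text{for }1\le n\le(m-1)/2.\tag{12}$$

Suppose $m\le AL$, for any fixed $A$. Then $\delta\le e^{-m/(2A)}$. Take $n=\lfloor\varepsilon m\rfloor$, with $\varepsilon$ small in terms of $A$ and $B$. This gives the upper bound in (i); for $m<1/\varepsilon$, use $\omega\le B$.

If $m\ge\ell^2$ and $\ell$ is large, taking $n=\lceil\ell/c\rceil$ in (12) gives $\omega(\delta)\le C\delta$. It remains to treat $AL\le m\le\ell^2$.

**Step 2: The effective degree.** Let $M=\|F\|$. We may assume $M\ge\delta$, since otherwise $\omega(\delta)\le\delta$.

Put $H'=H/(1+\eta)$. The function $\beta\mapsto F(\varphi^{-1}(\cos\beta))$ is bounded by $M$ on $\mathbb R$ and by $C$ on $|\operatorname{Im}\beta|\le H'$. By the three-lines theorem and $M\ge e^{-\ell}$, it is bounded on that strip by $CMe^{\ell|\operatorname{Im}\beta|/H'}$.

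Fix $h>0$ so small that $|\Theta'|\le(1+\eta)\lambda$ on $|\operatorname{Im}\alpha|\le h$, and $(1+\eta)\lambda h\le H'$. Then
$$|F(\sin^2(\alpha/2))|\le CMe^{(1+\eta)^2\gamma\ell h}\qquad\text{for }|\operatorname{Im}\alpha|\le h.$$
By (F2), there is a polynomial $p$ of degree at most $n=\lceil(1+\eta)^3\gamma\ell\rceil$ with
$$\|F-p\|\le CMe^{-c_1\ell}.$$
Here $C$ and $c_1>0$ do not depend on $A$.

**Step 3: Eliminating $M$.** We have $n^2/m\le C\ell/A$ and $m\le\ell^2$. For large $A$, equations (9) and (10) therefore give $\|p\|\le e^{c_1\ell/2}[p]$. Since $[p]\le C\delta+CMe^{-c_1\ell}$,
$$M\le C\delta e^{c_1\ell/2}+CMe^{-c_1\ell/2}.$$
For large $\ell$, this forces $M\le C\delta e^{c_1\ell/2}$. Hence $\|F-p\|\le C\delta$ and $[p]\le C\delta$.

For large $A$, equation (9) also gives $-\log\rho_n\le(1+\eta)n^2/m$. Apply (11) and absorb the logarithmic and polynomial factors:
$$\omega(\delta)\le C\delta\Big(1+m^{-1/2+\eta}e^{(1+2\eta)n^2/(2m)}\Big).$$
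Replacing $\eta$ by a small constant multiple of itself and using (8) proves the upper bound in (ii).

### C.4 Lower Bounds on the Modulus

**Part (i).** Take $G(y)=\prod_{k=1}^{m-1}(y-\varphi(s_k))^2$. It is bounded by $e^{Cm}$ on $\mathcal E_H$, and $G\circ\varphi$ vanishes on the grid.

Among monic polynomials of degree $d$, the monic Legendre polynomial has the smallest $L^2[-1,1]$ norm. Its squared norm is at least $2\cdot4^{-d}/(2d+1)$. Since $|\varphi'|\le C$ on $[0,1]$, it follows that $\int_0^1\chi\cdot(G\circ\varphi)\ge ce^{-Cm}$. Lemma C.1 and (L) at $\delta=0$ give $\omega(0)\ge ce^{-Cm}$.

**Part (ii).** We may assume $\eta\le1/10$. The bound $\omega(\delta)\ge B\delta$ supplies the first term of the claim. It also proves the whole claim when $\ell^2/m$ is bounded. So assume that $\ell^2/m$ exceeds a sufficiently large constant depending on $B$ and $\eta$. Set
$$d=\lfloor\eta\gamma\ell\rfloor,\qquad j_0=\lfloor(1-8\eta)\gamma\ell\rfloor,\qquad\Lambda=\sqrt m\,e^{j_0^2/(2m)}.$$
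For large $A$, we have $m\le d^2$, $2\le d\le j_0$ and $j_0+d\le m-2$.

**Step 1: A polynomial that is small on the grid.** With $s=\sin^2(\alpha/2)$, define
$$Q(s)=(1-s)^d\Big(\frac{\sin(d\alpha/2)}{d\sin(\alpha/2)}\Big)^6.$$
This is a polynomial in $s$ of degree at most $4d$. It satisfies $0\le Q\le\min\{1,(d^2s)^{-3}\}$ on $[0,1]$, and $Q\ge\frac12(2/\pi)^6$ on $[0,d^{-2}]$. Consequently,
$$\int_0^1Q\ge\frac c{d^2},\qquad\int_0^1sQ(s)\,ds\le\frac2{d^4},\qquad\sum_ks_kQ(s_k)^2\le\frac2m.$$
By Lemma C.2(b),
$$\frac1d\sum_{j=j_0+1}^{j_0+d}\frac1{\rho_j}\sum_ks_kQ(s_k)^2W_j(s_k)^2\le\frac m{2j_0d}\cdot\frac2m\le\frac1m.$$
Choose a $j$ whose term is at most $1/m$, and put $q=W_jQ$. Then $\|q\|\le1$ and $\deg q\le(1-3\eta)\gamma\ell$. By (9),
$$[q]\le\sqrt{\rho_j/m}\le1/\Lambda.\tag{13}$$
Since $\sqrt m/\ell$ is small, Lemma C.2(c) gives
$$\int_0^1\chi q\ge\frac c{d^2}-\frac{Cj\sqrt m}{d^4}\ge\frac{c'}{\ell^2}.\tag{14}$$

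**Step 2: Approximating $q$ by a polynomial in $\varphi$.** We claim that, for some $h>0$ depending only on $B$ and $\eta$,
$$|q(\varphi^{-1}(\cos\beta))|\le e^{(1-2\eta)\ell h/H}\qquad\text{for }|\operatorname{Im}\beta|\le h.\tag{15}$$
Put $\alpha=\Theta^{-1}(\beta)$, so that the argument of $q$ is $s=\sin^2(\alpha/2)$. By periodicity, assume $|\operatorname{Re}\beta|\le\pi$. Fix $\beta_0\in(0,\pi)$ such that $|(\Theta^{-1})'|\le(1+\eta)/\lambda$ on the square $|\operatorname{Re}\beta|,|\operatorname{Im}\beta|\le\beta_0$. Take $h\le\beta_0$.

If $|\operatorname{Re}\beta|\le\beta_0$, then $|\operatorname{Im}\alpha|\le(1+\eta)h/\lambda$. Now (F1) gives (15), because $(1+\eta)(1-3\eta)\le1-2\eta$ and $\gamma/\lambda=1/H$.

If $\beta_0\le|\operatorname{Re}\beta|\le\pi$, compactness gives $|1-s|\le e^{-c_0}$ and $|\operatorname{Im}\alpha|\le C_0h$ for all small $h$. The constants $c_0,C_0>0$ do not depend on $h$. The polynomial $q/(1-s)^d$ is bounded by $1$ on $[0,1]$, so (F1) gives
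$$|q(s)|\le e^{-c_0d+C_0h\gamma\ell}.$$
Since $d\ge\eta\gamma\ell/2$, this is at most $1$ for small $h$. The claim follows.

By (15) and (F2), there is a real polynomial $G$ of degree at most $\lfloor(1-\eta)\ell/H\rfloor$ with
$$\|q-G\circ\varphi\|\le Ce^{-c_2\ell},$$
where $C$ and $c_2>0$ do not depend on $A$. For large $\ell$, we have $|G|\le2$ on $[-1,1]$. Then (F1) gives $\sup_{\mathcal E_H}|G|\le2e^{(1-\eta)\ell}$.

**Step 3: The dual solution.** For large $A$,
$$\Lambda\le\ell\,e^{\gamma^2\ell/(4A)}\le e^{\min(c_2,\eta)\ell}.$$
Let $F=\delta\Lambda\,\chi\cdot(G\circ\varphi)$. By Lemma C.1, $F=F_\nu$ with $\|\nu\|\le C$. By (13), $[F]\le C\delta$. By (14), $\int_0^1F\ge c\,\delta\Lambda/\ell^2$.

Divide $\nu$ by a constant and apply (L):
$$\omega(\delta)\ge c\,\delta\,m^{-1/2}\,\frac m{\ell^2}\,e^{j_0^2/(2m)}.$$
For large $\ell$, we have $j_0\ge(1-9\eta)\gamma\ell$. Also $m/\ell^2\ge c\,e^{-\eta\gamma^2\ell^2/m}$. Replacing $\eta$ by a small constant multiple of itself and using (8) proves the lower bound in (ii).

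Finally, fix $A$ large enough for both bounds in (ii), and apply (i) with this $A$. ∎
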